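# The Deepest Cuts for the Minimal Norm Gradient Method and the Exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimal norm gradient method of Beck and Sabach minimizes a strongly convex outer function over the optimal set of a smooth convex problem. Each iterate minimizes the outer function over a polyhedron known to contain that set, and the best core function value converges at the rate $O(1/\sqrt k)$. We ask what is gained when the polyhedron is made as small as the observed values and gradients allow. For unconstrained problems with a known Lipschitz constant, a Euclidean outer function and unrestricted dimension, we show that the worst-case rate then has the exact order $k^{-2/3}$. A variant that stores only two halfspaces has the same exact order. The upper bound and the convergence of the iterates also hold with constraints, with backtracking, and for every differentiable strongly convex outer function.

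## 1 Introduction

### 1.1 Problem Formulation

We study the pair of problems

$$\text{(P):}\quad \min\{f(x): x\in X\},\qquad\qquad \text{(MNP):}\quad \min\{\omega(x): x\in X^*\},$$

where $X^*$ is the optimal set of the *core problem* (P). The standing assumptions are those of [1].

- $X\subseteq\mathbb R^n$ is closed and convex, and $X^*\neq\emptyset$. The optimal value of (P) is $f^*$.
- $f:\mathbb R^n\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.
- $\omega:\mathbb R^n\to\mathbb R$ is continuously differentiable and $\sigma$-strongly convex. Its unconstrained minimizer is $a$, and $\omega(a)=0$.

Write $\Omega(S)$ for the minimizer of $\omega$ over a closed convex set $S$, and put $x^*_{\rm mn}=\Omega(X^*)$ and $\omega^*=\omega(x^*_{\rm mn})$. We exclude the trivial case $\omega^*=0$.

The minimal norm gradient method of Beck and Sabach [1] starts at $x_0=a$ and takes as $x_{k+1}$ the minimizer of $\omega(z)$ subject to

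$$\langle g_k,x_k-z\rangle\ge \frac{1}{\beta L_k}\|g_k\|^2,\qquad \langle\nabla\omega(x_k),z-x_k\rangle\ge0. \tag{1.1}$$

Here $g_k$ is the gradient mapping at $x_k$, $L_k$ is an estimate of $L$, and $\beta\in\{1,\frac43,2\}$. Both halfspaces contain $X^*$, and the numbers $\omega(x_k)$ are lower bounds that increase to $\omega^*$. The best core function value converges at the rate $O(1/\sqrt k)$.

The halfspaces (1.1) hold only part of what has been learned about $X^*$. Suppose that $X=\mathbb R^n$ and that $L$ is known. Let $S_k$ consist of all points that minimize *some* convex function with an $L$-Lipschitz gradient and with the values and gradients observed at $x_0,\dots,x_{k-1}$. No valid cut can remove a point of $S_k$, so the iteration

$$x_k=\Omega(S_k) \tag{1.2}$$

is the minimal norm gradient method with the deepest possible cuts. For $\omega=\frac12\|\cdot\|^2$, it always tests the shortest vector that could still be optimal. *How fast is (1.2)?*

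We show that its exponent is $2/3$, strictly between that of [1] and that of the gradient method. The results are as follows.

- We define a family of methods that contains (1.2). Its cheapest member uses two halfspaces and, in addition to the work in (1.1), needs only the value $f(x_k)$ and two scalar updates. Under the standing assumptions, every member converges to $x^*_{\rm mn}$ and has the rate $O(k^{-2/3})$ for the best core function value (Theorems 4.1 and 4.2).
- For $X=\mathbb R^n$, known $L$ and $\omega=\frac12\|\cdot\|^2$, this order is exact both for (1.2) and for the two-halfspace member (Theorem 5.1). The hard instance for $N$ iterations has dimension $N+2$.
- In the same setting, the original method has worst-case order $1/\sqrt k$ already in the plane (Proposition 5.1). The gain therefore comes from the cuts and cannot be obtained by a sharper analysis of (1.1).

### 1.2 Earlier Approaches

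The two-halfspace scheme goes back to Haugazeau [5]. It was developed for proximal and fixed point iterations in [13, 9], and a version that retains all cuts appears in [15]. Pang [11] gave examples of its slow convergence on best approximation problems.

The closest algorithm to ours is that of Bello Cruz and de Oliveira [2], which places the *newest* cut at the best function value found so far and leaves the second halfspace as in (1.1). We move the second halfspace as well, and Remark 5.1 shows that this is essential for our cuts. Cuts with an adjustable level and their aggregation by multipliers come from level bundle methods [7, 6]. Shrinking an old localization set after the objective decreases is also a feature of geometric descent [3]. To our knowledge, no bound of smaller order than $1/\sqrt k$ was available under the standing assumptions for the methods of [1, 2] or for (1.2).

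Other types of methods solve (MNP) faster. BiG-SAM [12] has core rate $O(1/k)$ when $\nabla\omega$ is Lipschitz. Bisection and regularization methods reach a prescribed accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-1/2})$ steps under their respective assumptions [17, 18, 14]. Our lower bound shows that choosing the deepest cuts does not close this gap.

Two standard tools enter the proofs. The upper bound uses a value function, as do [4, 14]. The lower bound reveals one coordinate per query, as in the classical constructions presented in [10].

### 1.3 Paper Layout

Section 2 constructs the cuts, identifies $S_k$, and proves an inequality for convex functions of one variable. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 contains the worst-case examples.

## 2 Mathematical Toolbox

### 2.1 Cutting Planes with a Level

Let $P_X$ be the orthogonal projection onto $X$. Given $x\in\mathbb R^n$ and $M>0$, set

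$$p=P_X\Big(x-\frac1M\nabla f(x)\Big),\qquad g=G_M(x):=M(x-p),$$

$$\phi=f(x)+\langle\nabla f(x),p-x\rangle+\frac M2\|p-x\|^2,\qquad \ell(z)=\phi+\langle g,z-x\rangle+\frac{\|g\|^2}{\beta M}. \tag{2.1}$$

The gradient mapping $G_M$ is continuous and vanishes exactly on $X^*$, and $\|G_M(x)\|$ is nondecreasing in $M$; see [1, Section 2.3]. We work in one of two scenarios.

- **(A)** $X=\mathbb R^n$, $M=L$ and $\beta=1$. In this case $g=\nabla f(x)$, $\phi=f(x)-\frac1{2L}\|g\|^2$ and $\ell(z)=\phi+\langle g,z-p\rangle$.
- **(B)** $X$ is arbitrary, $\beta=2$, and $M$ is any number for which $f(p)\le\phi$.

By the descent lemma, $f(p)\le\phi$ whenever $M\ge L$. The first halfspace in (1.1) is $\{\ell\le\phi\}$. The next lemma allows the level $\phi$ to be replaced by a value found at any other point.

**Lemma 2.1.** *Let $(p,g,\phi,\ell)$ and $(p',g',\phi',\ell')$ be computed at $x$ and $x'$ in the same scenario. Then, for every $x^*\in X^*$,*

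$$\ell(x^*)\le f^*\le f(p)\le\phi\qquad\text{and}\qquad \ell(p')\le\phi'.$$

*Proof.* The inequalities $f^*\le f(p)\le\phi$ are clear. In scenario (A), we use [10, Theorem 2.1.5]:

$$f(x')\ge f(x)+\langle g,x'-x\rangle+\frac1{2L}\|g-g'\|^2.$$

Expanding the square turns this into $\ell(p')\le\phi'$. The choice $x'=x^*$ gives $\ell(x^*)\le f^*$.

In scenario (B), let $z\in X$. The projection inequality gives $\langle\nabla f(x),z-p\rangle\ge\langle g,z-p\rangle$. By convexity,

$$f(z)\ge f(x)+\langle\nabla f(x),p-x\rangle+\langle g,z-p\rangle=\ell(z).$$

It remains to take $z=x^*$ and $z=p'$. □

### 2.2 The Smallest Localization Set

We recall the basic properties of the Moreau envelope [8].

**Lemma 2.2.** *Let $H:\mathbb R^n\to\mathbb R$ be convex and let $F(x)=\min_y\{H(y)+\frac L2\|x-y\|^2\}$. Then $F$ is convex, its gradient is $L$-Lipschitz, and it has the same infimum and minimizers as $H$. If $g\in\partial H(p)$ and $x=p+g/L$, then $\nabla F(x)=g$ and $F(x)=H(p)+\frac1{2L}\|g\|^2$.*

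The following description of $S_k$ is essentially a case of the interpolation theorem of Taylor, Hendrickx and Glineur [16].

**Proposition 2.1.** *In scenario (A), let $\phi_j,\ell_j$ be computed at $x_j$ for $0\le j<k$, and let $u_k=\min_{j<k}\phi_j$. Then*

$$S_k=\{z:\ \ell_j(z)\le u_k,\ \ 0\le j<k\}. \tag{2.2}$$

*Moreover, $S_k$ is the optimal set of a single function consistent with the observations.*

*Proof.* The objects $\phi_j$ and $\ell_j$ depend only on the observations. By Lemma 2.1, the minimizers of every consistent function lie in the right-hand side of (2.2), which is therefore nonempty.

Let $H=\max\{u_k,\ell_0,\dots,\ell_{k-1}\}$. Its optimal set is the right-hand side of (2.2). Lemma 2.1 gives $H(p_j)=\ell_j(p_j)=\phi_j$, so $g_j\in\partial H(p_j)$. By Lemma 2.2, the envelope of $H$ is consistent with the observations and has the same optimal set. □

In particular, $\omega(\Omega(S_k))$ is the largest lower bound on $\omega^*$ that the observations can certify.

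### 2.3 Gaps Between a Convex Function and Its Minorants

Let $B>0$ and let $\Psi:[0,\infty)\to[0,B]$ be convex and nonincreasing. Writing $\Psi'$ for the right derivative, convexity gives

$$-B/\varepsilon\le\Psi'(t)\le0\qquad\text{for } t\ge\varepsilon>0. \tag{2.3}$$

The next lemma limits the growth of the gap between $\Psi$ and an affine minorant. One function $\rho$ serves for all minorants.

**Lemma 2.3.** *For all $\varepsilon,\theta>0$ there is a function $\rho\ge0$ with $\int_\varepsilon^{2\varepsilon}\rho\le2\sqrt{B/\theta}$ such that, for every affine $\alpha\le\Psi$ and all $\varepsilon\le t_1\le t_2\le2\varepsilon$,*

$$\log\frac{\Psi(t_1)-\alpha(t_1)+\theta}{\Psi(t_2)-\alpha(t_2)+\theta}\le\int_{t_1}^{t_2}\rho(t)\,dt.$$

*Proof.* Put $d=\varepsilon\sqrt{\theta/B}$ and

$$\rho(t)=\frac{\Psi'(t+d)-\Psi'(t)}{\theta}+\frac1d.$$

The function $\Gamma=\Psi-\alpha$ is convex and nonnegative, so $0\le\Gamma(t+d)\le\Gamma(t)+d\,\Gamma'(t+d)$. Hence

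$$-\Gamma'(t)\le\Psi'(t+d)-\Psi'(t)+\frac{\Gamma(t)}d\le\rho(t)\,(\Gamma(t)+\theta).$$

Dividing by $\Gamma+\theta$ and integrating proves the stated inequality. Finally, by monotonicity and (2.3),

$$\int_\varepsilon^{2\varepsilon}\rho\le\frac{\Psi(\varepsilon)-\Psi(\varepsilon+d)}{\theta}+\frac\varepsilon d\le\frac{Bd}{\varepsilon\theta}+\frac\varepsilon d=2\sqrt{B/\theta}.\qquad\square$$

## 3 The Algorithm with Record Cuts

Formula (2.2) shows that *all* old cuts should move whenever the record value $u_k$ decreases. To move an aggregate of the old cuts, it is enough to remember their total multiplier, denoted by $\Lambda_k$.

**The Minimal Norm Gradient Method with Record Cuts**

**Input:** $L$, or backtracking parameters $L_{-1}>0$ and $\eta>1$ (scenario (B) only).

**Initialization:** $x_0=a$, $\Lambda_0=0$.

**General Step ($k=0,1,\dots$):**

1. Compute $(p_k,g_k,\phi_k,\ell_k)$ at $x_k$ with $M=L_k$. Here either $L_k=L$, or $L_k=\eta^iL_{k-1}$ with the least integer $i\ge0$ for which $f(p_k)\le\phi_k$.
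2. Set $u_{k+1}=\min\{\phi_0,\dots,\phi_k\}$, with the convention $u_0=\phi_0$.
3. Choose $J_k\subseteq\{0,\dots,k\}$ containing $k$, and let $x_{k+1}$ solve
$$\begin{array}{ll}\min&\omega(z)\\ \text{s.t.}&\ell_j(z)\le u_{k+1},\quad j\in J_k,\\ &\langle\nabla\omega(x_k),z-x_k\rangle\ge\Lambda_k(u_k-u_{k+1}).\end{array} \tag{3.1}$$
4. Let $\mu_j\ge0$ $(j\in J_k)$ and $\nu\ge0$ be Lagrange multipliers of these constraints, and set $\Lambda_{k+1}=\nu\Lambda_k+\sum_{j\in J_k}\mu_j$.

We call $J_k=\{k\}$ the *two-halfspace version* and $J_k=\{0,\dots,k\}$ the *full-memory version*. When $\omega=\frac12\|\cdot\|^2$, the two-halfspace subproblem has the closed-form solution given in [1, Example 1].

Let $\bar L=L$ for the constant rule and $\bar L=\max\{L_{-1},\eta L\}$ for backtracking, so that $L_0\le L_k\le\bar L$. We also write $\delta_k=\|x_{k+1}-x_k\|$. For the analysis, define weights $\lambda_{k,j}\ge0$, $j<k$, by

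$$\lambda_{k+1,j}=\nu\lambda_{k,j}+\mu_j,$$

where undefined terms are zero. Then $\Lambda_k=\sum_{j<k}\lambda_{k,j}$.

**Lemma 3.1.** *The method is well defined, and for all $k\ge0$ and $z\in\mathbb R^n$,*

$$\langle\nabla\omega(x_k),z-x_k\rangle=\sum_{j<k}\lambda_{k,j}\,(u_k-\ell_j(z)), \tag{3.2}$$

$$\omega(x_{k+1})\ge\omega(x_k)+\Lambda_k(u_k-u_{k+1})+\frac\sigma2\delta_k^2. \tag{3.3}$$

*Proof.* Both sides of (3.2) vanish for $k=0$. If (3.2) holds for $k$, the last constraint in (3.1) reads

$$\sum_{j<k}\lambda_{k,j}(u_{k+1}-\ell_j(z))\ge0. \tag{3.4}$$

By Lemma 2.1, all points of $X^*$ are feasible for (3.1). Thus $x_{k+1}$ exists, and so do the multipliers, since the constraints are affine. Stationarity and complementary slackness give

$$\langle\nabla\omega(x_{k+1}),z-x_{k+1}\rangle=\nu\sum_{j<k}\lambda_{k,j}(u_{k+1}-\ell_j(z))+\sum_{j\in J_k}\mu_j(u_{k+1}-\ell_j(z)),$$

because both sides have the same gradient in $z$ and vanish at $x_{k+1}$. This is (3.2) for $k+1$. Inequality (3.3) follows from strong convexity and the last constraint in (3.1). □

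**Remark 3.1.** In the full-memory version, (3.4) is redundant. By Proposition 2.1, this version is exactly (1.2) in scenario (A). Note also that the proof used $f$ only to show that (3.1) is feasible.

## 4 Convergence Analysis

Throughout this section, the scenario, the stepsize rule and the sets $J_k$ are arbitrary. Define

$$R=\sqrt{2\omega^*/\sigma},\qquad K=\max\{\|\nabla\omega(x)\|:\|x-x^*_{\rm mn}\|\le R\},\qquad \chi=\frac K{\sigma R}.$$

Strong monotonicity of $\nabla\omega$ along a diameter of this ball shows that $\chi\ge1$. For $\omega=\frac12\|\cdot-a\|^2$ we have $R=\|a-x^*_{\rm mn}\|$ and $\chi=2$.

**Theorem 4.1 (Sequence Convergence).** *The method with record cuts has the following properties.*

*(i) $\|x_k-x^*_{\rm mn}\|\le R$, $\|p_k-x^*_{\rm mn}\|\le R$ and $\sum_k\delta_k^2\le R^2$.*

*(ii) For every $k\ge0$,*

$$\|p_k-x_k\|\le2\delta_k,\qquad \phi_k-u_{k+1}\le\frac{\bar L}2\delta_k^2,\qquad \phi_k-f^*\le\min\Big\{2\bar LR\delta_k,\frac{\bar LR^2}2\Big\}. \tag{4.1}$$

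*(iii) $\omega(x_k)\uparrow\omega^*$ and $x_k\to x^*_{\rm mn}$.*

*Proof.* **(i)** The right-hand side of (3.2) is nonnegative at $z=x^*_{\rm mn}$. Therefore

$$\omega(x_k)+\frac\sigma2\|x_k-x^*_{\rm mn}\|^2\le\omega^*. \tag{4.2}$$

This proves the first bound, and summing (3.3) proves the third. The second follows from $\ell_k(x^*_{\rm mn})\le f^*$, which gives

$$0\le\phi_k-f^*\le\langle g_k,x_k-x^*_{\rm mn}\rangle-\frac{\|g_k\|^2}{2L_k}=\frac{L_k}2\big(\|x_k-x^*_{\rm mn}\|^2-\|p_k-x^*_{\rm mn}\|^2\big). \tag{4.3}$$

**(ii)** The constraint $\ell_k(x_{k+1})\le u_{k+1}$ implies

$$0\le\phi_k-u_{k+1}\le\|g_k\|\delta_k-\frac{\|g_k\|^2}{2L_k}\le\frac{L_k}2\delta_k^2. \tag{4.4}$$

In particular $\|g_k\|\le2L_k\delta_k$. Together with (4.3), this proves (4.1).

**(iii)** We have $\|G_{L_0}(x_k)\|\le\|g_k\|\le2\bar L\delta_k\to0$, so all cluster points of the bounded sequence $\{x_k\}$ belong to $X^*$. By (4.2), their outer value is at most $\omega^*$, and hence they all equal $x^*_{\rm mn}$. Monotonicity follows from (3.3). □

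At core error $\varepsilon$, (4.1) only forces steps of order $\varepsilon$. Combining this with $\sum\delta_k^2\le R^2$ gives $O(\varepsilon^{-2})$ iterations, which is the argument of [1]. We instead compare $\omega(x_k)$ with the best outer value attainable *at the current level*. Each iteration contracts this gap, and Lemma 2.3 limits how much the movement of the level can restore it.

**Theorem 4.2 (Rate of Convergence).** *For every $k\ge1$, the method with record cuts satisfies*

$$\min_{0\le j<k}f(p_j)-f^*\le u_k-f^*\le\frac{17\,\chi^{1/3}\bar LR^2}{k^{2/3}}.$$

*Proof.* The first inequality follows from Lemma 2.1. For the second, assume without loss of generality that $f^*=0$, and define

$$\Psi(t)=\min\{\omega(z):\ \ell_j(z)\le t\ \text{ for all } j\ge0\},\qquad t\ge0.$$

The point $x^*_{\rm mn}$ is always feasible, so $\Psi$ is a convex nonincreasing function with values in $[0,\omega^*]$. By (3.2) and the convexity of $\omega$,

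$$\alpha_k(t):=\omega(x_k)+\Lambda_k(u_k-t)\le\Psi(t).$$

By Lemma 2.1, $p_k$ is feasible at the level $\phi_k$. Theorem 4.1 then yields

$$\Psi(\phi_k)\le\omega(p_k)\le\omega(x_k)+2K\delta_k. \tag{4.5}$$

Fix $\varepsilon>0$ and put $A=\bar LR^2/\varepsilon$. We bound the size of the set $I=\{k\ge1:\varepsilon<u_k\le2\varepsilon\}$, which consists of consecutive integers. We may assume that $I\ne\emptyset$, in which case $A>2$ by (4.1). Set

$$\theta=\frac{\chi\omega^*}{A},\qquad \Delta_k=\Psi(u_k)-\omega(x_k)+\theta\in[\theta,\ \omega^*+\theta].$$

Suppose that $k,k+1\in I$. Then $\phi_k>\varepsilon$, so (4.1) gives $R\le2A\delta_k$. Using (2.3), (4.5), (4.1) and $\omega(x_{k+1})\ge\omega(x_k)$, we obtain

$$\Delta_{k+1}\le2K\delta_k+\frac{\omega^*}{\varepsilon}\cdot\frac{\bar L}2\delta_k^2+\theta\le\Big(4\chi+\frac14+2\chi\Big)A\sigma\delta_k^2\le13\chi A\cdot\frac\sigma2\delta_k^2.$$

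It now follows from (3.3) that

$$\Psi(u_{k+1})-\alpha_k(u_{k+1})+\theta\ge\Delta_{k+1}+\frac\sigma2\delta_k^2\ge\Big(1+\frac1{13\chi A}\Big)\Delta_{k+1}.$$

Apply Lemma 2.3 with $B=\omega^*$ and $\alpha=\alpha_k$. Since $\log(1+1/y)\ge1/(1+y)$ for $y>0$,

$$\frac1{14\chi A}\le\log\Delta_k-\log\Delta_{k+1}+\int_{u_{k+1}}^{u_k}\rho.$$

The function $\rho$ does not depend on $k$. Summing, and using $\log(1+y)\le\sqrt y$, shows that $I$ is finite and

$$\frac{|I|-1}{14\chi A}\le\log\Big(1+\frac A\chi\Big)+2\sqrt{\frac A\chi}\le3\sqrt{\frac A\chi}.$$

Thus $|I|\le43\sqrt\chi\,A^{3/2}$.

Finally, let $0<\varepsilon<u_k$. Applying this estimate to $\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives

$$k\le\frac{43}{1-2^{-3/2}}\sqrt\chi\Big(\frac{\bar LR^2}\varepsilon\Big)^{3/2}\le17^{3/2}\sqrt\chi\Big(\frac{\bar LR^2}\varepsilon\Big)^{3/2}.$$

Letting $\varepsilon\uparrow u_k$ completes the proof. □

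The core and outer values can be controlled at the same computable point.

**Corollary 4.1.** *Let $k\ge1$ and let $j$ minimize $\delta_j$ over $\{k,\dots,2k-1\}$. Then*

$$f(p_j)-f^*\le18\chi^{1/3}\bar LR^2k^{-2/3},\qquad \omega(p_j)\le\omega^*+2KR/\sqrt k.$$

*If $X=\mathbb R^n$, then also $f(x_j)-f^*\le19\chi^{1/3}\bar LR^2k^{-2/3}$ and $\omega(x_j)\le\omega^*$.*

*Proof.* We have $\delta_j^2\le R^2/k$ and $u_{j+1}\le u_k$. The first claim follows from Theorem 4.2, (4.1) and (4.5). If $X=\mathbb R^n$, then (4.4) gives $f(x_j)=\phi_j+\|g_j\|^2/(2L_j)\le u_{j+1}+2\bar L\delta_j^2$. □

## 5 Worst-Case Examples

In this section we work in scenario (A) with $L=1$ and $\omega=\frac12\|\cdot\|^2$. The scaling $f\mapsto Lc^2f(\cdot/c)$ transfers the examples to arbitrary $L$ and $R$.

### 5.1 The Exponent 2/3 Is Exact

**Theorem 5.1 (Lower Bound).** *In this setting, fix either the full-memory or the two-halfspace version. For every sufficiently large $N$, there is a convex $f:\mathbb R^{N+2}\to\mathbb R$ with a $1$-Lipschitz gradient and $\|x^*_{\rm mn}\|=3$ such that*

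$$f(z)-f^*\ge\frac{10^{-6}}{4N^{2/3}}\qquad\text{for all } z\in\operatorname{conv}\{x_0,\dots,x_N,p_0,\dots,p_N\}.$$

The idea is to follow a parabola of height about $\varepsilon$ and to tilt each of its tangents in a fresh direction. The method must average about $1/\varepsilon$ cuts to cancel the tilts. The curvature makes a cut obsolete after an advance of about $\sqrt\varepsilon$, so a unit advance takes about $\varepsilon^{-3/2}$ iterations.

For the proof, we prescribe the answers $(g_k,\phi_k)$, analyze the resulting run, and then show that the answers come from a convex function.

**The answers.** Put

$$b=10^{-3},\qquad \varepsilon=b^2N^{-2/3},\qquad m=\lfloor b^2/(14\varepsilon)\rfloor,\qquad \psi(s)=\frac\varepsilon2(3-s)^2.$$

All constants hidden by $O(\cdot)$ are absolute, and $N$ is assumed large. Points are written as $(s,w)\in\mathbb R\times\mathbb R^{N+1}$. With $e_0,\dots,e_N$ the standard basis of $\mathbb R^{N+1}$, let

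$$v_0=(\varepsilon/b)e_0,\qquad v_j=be_j-b^2e_{j-1}\quad(1\le j\le N).$$

For $j\ge1$ we have $\|v_j\|^2=b^2+b^4$ and $\langle v_j,v_{j+1}\rangle=-b^3$. Also $\langle v_0,v_1\rangle=-b\varepsilon$, and all other pairs are orthogonal.

At $x_k=(s_k,w_k)$ we answer $g_k=-\kappa_k(1,v_k)$, where

$$\kappa_0=1,\qquad \kappa_k=\frac{\varepsilon(3-s_k)}{1+\varepsilon}\quad(k\ge1).$$

Then $p_k=(\tau_k,\,w_k+\kappa_kv_k)$ with $\tau_k=s_k+\kappa_k$, and $\kappa_k=-\psi'(\tau_k)$ for $k\ge1$. In particular, $x_1=p_0=(1,v_0)$. The values are $\phi_0=\psi(1)+\varepsilon^2$ and

$$\phi_k=\psi(\tau_k)+\kappa_kh_k,\qquad h_k=-\langle v_k,w_k+\kappa_kv_k\rangle\qquad(k\ge1).$$

The affine functions $\ell_j(z)=\phi_j+\langle g_j,z-p_j\rangle$ take the form

$$\ell_j(s,w)=\psi(s)-\kappa_j\big(E_j(s)+\langle v_j,w\rangle\big), \tag{5.1}$$

where

$$E_0(s)=\psi(s)-\psi(1)+s-1-\varepsilon^2-\|v_0\|^2,\qquad E_j(s)=\frac{(s-\tau_j)^2}{2(3-\tau_j)}\quad(j\ge1).$$

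Since $\psi(s)-\psi(1)\ge-2\varepsilon(s-1)$, we have

$$E_0(s)\ge(s-1)/2\qquad\text{for } s\ge1+\varepsilon. \tag{5.2}$$

**The run.** The induction below shows that $\kappa_j>0$, $\phi_j>0$ and $\tau_j<2$. Thus $\ell_j(3,0)\le0$, the point $(3,0)$ is feasible for each subproblem, and Lemma 3.1 applies. By (3.3), $\|x_k\|$ is nondecreasing. By (3.2), $x_k=\sum_{j<k}\lambda_{k,j}\kappa_j(1,v_j)$. Hence, for $k\ge1$, the numbers $\pi_{k,j}=\lambda_{k,j}\kappa_j/s_k$ are nonnegative and sum to one, and

$$w_k=s_kV_k,\qquad V_k:=\sum_{j<k}\pi_{k,j}v_j.$$

In the two-halfspace version,

$$\pi_{k,j}=(1-\pi_{k,k-1})\,\pi_{k-1,j}\qquad(j<k-1). \tag{5.3}$$

For $k\ge2$, define $r_k<3$ by $\psi(r_k)=u_k$, and set

$$t_k=r_k-s_k,\qquad \gamma_k=r_k-\|x_k\|,\qquad \bar E_k=\sum_{j<k}\pi_{k,j}E_j(r_k).$$

Since $\ell_j$ has slope $-\kappa_j$ in $s$, evaluating (5.1) at $s=r_k$ gives

$$u_k-\ell_j(x_k)=\kappa_j\big(\langle v_j,w_k\rangle+E_j(r_k)-t_k\big). \tag{5.4}$$

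**Lemma 5.1.** *For $2\le k\le N$:*

*(a) $1+\varepsilon\le r_k\le3/2$ and $r_k\le r_{\max\{2,k-m\}}+7\sqrt\varepsilon$.*

*(b) $\varepsilon/5\le\gamma_k\le t_k\le2\gamma_k\le6\varepsilon$.*

*(c) $\pi_{k,j}\le7\varepsilon/b^2$ for $1\le j<k$, and $\pi_{k,k-1}\ge\varepsilon/(10b^2)$.*

*Proof.* Fix $k\ge2$ and assume the assertions for the indices $2,\dots,k-1$.

**Step 0: consequences for earlier indices.** Let $1\le j<k$. Then $1-5\varepsilon\le s_j\le3/2$. The number $-\langle v_j,w_j\rangle$ equals $b\varepsilon$ for $j=1$ and $b^3s_j\pi_{j,j-1}$ otherwise, so it lies in $[b\varepsilon/11,\,11b\varepsilon]$. It follows that

$$\varepsilon\le\kappa_j\le3\varepsilon,\qquad b^2\varepsilon\le h_j\le\varepsilon/4. \tag{5.5}$$

By convexity, $\psi(\tau_j)\le\phi_j\le\psi(\tau_j-h_j)$. For $j=1$, this gives $\phi_1<\phi_0$ and

$$1+\varepsilon\le\tau_1-\varepsilon/4\le r_2\le\tau_1\le1+2\varepsilon.$$

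For $j\ge2$, it gives

$$\max\{r_j,\tau_j-\varepsilon/4\}\le r_{j+1}\le\max\{r_j,\tau_j\},\qquad\text{where } \tau_j=r_j-t_j+\kappa_j.$$

Consequently, $1+\varepsilon\le r_k\le\max_{1\le j<k}\tau_j$ and

$$\tau_j-\varepsilon/4\le r_{j+1}\le\tau_j+5\varepsilon\qquad(1\le j<k). \tag{5.6}$$

For $2\le j<k$ we also obtain

$$0\le r_{j+1}-r_j\le3\varepsilon,\qquad\text{and}\qquad r_{j+1}-r_j\ge\varepsilon/4\ \text{ if }\ \gamma_j\le\varepsilon/4. \tag{5.7}$$

The formulas for $E_j$ and (5.6) show that, for $0\le j<k$,

$$-\varepsilon\le E_j'(r)\le1\qquad\text{when } r_{\max\{2,j+1\}}\le r\le3. \tag{5.8}$$

**Step 1: upper bounds on the gaps.** Taking $z=x_k$ in (3.2) and using (5.4) gives $t_k=\bar E_k+s_k\|V_k\|^2$. All the $E_j(r_k)$ are nonnegative. Since $s_k\le\|x_k\|\le s_k(1+\frac12\|V_k\|^2)$,

$$t_k\ge\gamma_k\ge\bar E_k+\frac{s_k}2\|V_k\|^2\ge\frac{t_k}2\ge0. \tag{5.9}$$

For $1\le j<k$ we have $\tau_j\le\|x_j\|+3\varepsilon\le\|x_k\|+3\varepsilon$, so $\gamma_k\le3\varepsilon$. This proves (b) except for its first inequality. In particular, $s_k\ge1-5\varepsilon$ and $\|V_k\|^2=O(\varepsilon)$.

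**Step 2: upper bounds on the weights.** Let $j$ maximize $\pi_{k,j}$ over $1\le j<k$. We may assume that the maximum is positive. In the two-halfspace version with $j<k-1$, the required bound follows from (5.3) and the induction hypothesis. In every other case $\ell_j(x_k)=u_k$: this follows from complementary slackness in the two-halfspace version, and from (3.2) at $z=x_k$ in the full-memory version. Then (5.4) yields

$$s_k\big((b^2-2b^3)\pi_{k,j}-b\varepsilon\big)\le\langle v_j,w_k\rangle\le t_k\le6\varepsilon,$$

and hence $\pi_{k,j}\le7\varepsilon/b^2$.

**Step 3: the level moves slowly.** By Step 2, the indices $j\ge\max\{1,k-m\}$ have total weight at most $1/2$. Since $\bar E_k\le3\varepsilon$, some $j<\max\{1,k-m\}$ satisfies $E_j(r_k)\le6\varepsilon$. If $j=0$, then $r_k\le1+12\varepsilon$ by (5.2). Otherwise, (5.6) gives

$$r_k\le\tau_j+6\sqrt\varepsilon\le r_{j+1}+7\sqrt\varepsilon\le r_{k-m}+7\sqrt\varepsilon.$$

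In both cases the second part of (a) holds. Iterating it, and using $m\ge b^2/(15\varepsilon)$ and $N\varepsilon^{3/2}=b^3$, we find

$$r_k\le r_2+7\sqrt\varepsilon\,(1+N/m)\le1+2\varepsilon+7\sqrt\varepsilon+105b\le3/2.$$

**Step 4: one iteration barely reduces the gap.** We claim that, for $k\ge3$,

$$\gamma_k\ge\gamma_{k-1}-O(\varepsilon^2). \tag{5.10}$$

Let $q=\pi_{k,k-1}=O(\varepsilon)$, and put $\pi'_j=\pi_{k,j}/(1-q)$ for $j<k-1$. Define

$$\tilde V=\sum_{j<k-1}\pi'_jv_j,\qquad \tilde E=\sum_{j<k-1}\pi'_jE_j(r_{k-1})\ge0.$$

By (5.4),

$$s_{k-1}+\langle\tilde V,w_{k-1}\rangle\ge r_{k-1}-\tilde E.$$

Indeed, in the full-memory version $x_{k-1}$ satisfies each of these cuts. In the two-halfspace version $\pi'_j=\pi_{k-1,j}$, and equality holds. The left-hand side is at most $\|x_{k-1}\|(1+\frac12\|\tilde V\|^2)$, so

$$\gamma_{k-1}\le\tilde E+\tfrac12\|x_{k-1}\|\,\|\tilde V\|^2.$$

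On the other hand, (5.7) and (5.8) give $\bar E_k\ge(1-q)(\tilde E-3\varepsilon^2)$. We also have $s_k\ge\|x_{k-1}\|-6\varepsilon$ and

$$\|V_k\|^2\ge(1-q)^2\|\tilde V\|^2-2b^3q\,\pi_{k,k-2}=(1-q)^2\|\tilde V\|^2-O(\varepsilon^2).$$

Substitution in (5.9) yields

$$\gamma_k\ge\bar E_k+\tfrac12\|x_{k-1}\|\,\|V_k\|^2-O(\varepsilon^2)\ge(1-q)^2\gamma_{k-1}-O(\varepsilon^2).$$

This proves (5.10), with a constant independent of $k$.

**Step 5: the gap stays open.** By (5.9), (5.2) and Step 2,

$$\gamma_2\ge\pi_{2,0}E_0(r_2)\ge(1-O(\varepsilon))\,\varepsilon/2>\varepsilon/4.$$

Let $i\le k$ be the last index with $\gamma_i>\varepsilon/4$. If $i=k$, there is nothing to prove. Otherwise, put $l=\min\{m,k-i-1\}$. By (5.7) and Step 3,

$$l\varepsilon/4\le r_k-r_{k-l}\le7\sqrt\varepsilon.$$

Thus $l\le28/\sqrt\varepsilon<m$, and so $k-i\le1+28/\sqrt\varepsilon$. Applying (5.10) at the indices $i+1,\dots,k$ gives

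$$\gamma_k\ge\varepsilon/4-O(\varepsilon^{3/2})\ge\varepsilon/5.$$

**Step 6: the newest weight.** Both versions impose $\ell_{k-1}(x_k)\le u_k$. By (5.4) and (5.6),

$$s_k(b^2+b^4)\pi_{k,k-1}\ge\langle v_{k-1},w_k\rangle\ge t_k-E_{k-1}(r_k)\ge\varepsilon/5-O(\varepsilon^2).$$

Since $s_k\le3/2$, this completes (c) and the induction. □

The conclusions of Step 0 now hold for all $j\le N$. We use them to check that the answers are compatible with convexity.

**Lemma 5.2.** *$\ell_j(p_k)\le\phi_k$ for all $0\le j,k\le N$.*

*Proof.* Equality holds for $j=k$. For $k=0<j$, (5.1) gives $\ell_j(p_0)\le\psi(1)+3b\varepsilon^2\le\phi_0$. For $(j,k)=(0,1)$, (5.1) and (5.2) give $\ell_0(p_1)\le\psi(\tau_1)-\varepsilon/2+3b\varepsilon^2\le\phi_1$.

In the remaining cases, (5.5) implies $-\kappa_j\kappa_k\langle v_j,v_k\rangle\le3b^3\varepsilon\kappa_k\le\kappa_kh_k$. By (5.1), it therefore suffices to prove that

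$$C_{jk}:=E_j(\tau_k)+\langle v_j,w_k\rangle\ge0.$$

For $j>k$ this is clear, since $\langle v_j,w_k\rangle=0$. So let $j<k$ and $k\ge2$.

*Full-memory version.* Put $c=E_j'(r_k)\in[-\varepsilon,1]$. Since $\ell_j(x_k)\le u_k$, (5.4) and the convexity of $E_j$ give

$$C_{jk}\ge t_k+E_j(\tau_k)-E_j(r_k)\ge(1-c)t_k+c\kappa_k.$$

This is nonnegative if $c\ge0$. If $c<0$, it is at least $t_k-3\varepsilon^2>0$.

*Two-halfspace version, $j\ge1$.* Put $q_i=\pi_{i+1,i}$, so that $q_0=1$. By (5.3), $\pi_{k,j}=q_j\prod_{j<i<k}(1-q_i)$. With the convention $\pi_{k,k}=0$, Lemma 5.1(c) implies

$$\pi_{k,j+1}\le140\,\pi_{k,j},\qquad \pi_{k,j-1}\le70\,\pi_{k,j}\ \ (j\ge2),\qquad b\varepsilon\,\pi_{k,0}\le10b^3\pi_{k,1}.$$

Hence $\langle v_j,V_k\rangle\ge(b^2-210b^3)\pi_{k,j}\ge0$, and $C_{jk}\ge0$.

*Two-halfspace version, $j=0$.* We first show that $s_i$ is nondecreasing for $i\ge1$. Write $x_{i+1}=\nu x_i+\mu\kappa_i(1,v_i)$ with $\mu,\nu\ge0$. If $\nu\ge1$, then $s_{i+1}\ge s_i$. If $\nu<1$, then $\langle w_i,w_{i+1}-w_i\rangle\le0$, because $\langle w_i,v_i\rangle\le0$. As $\langle x_i,x_{i+1}-x_i\rangle\ge0$, we again get $s_{i+1}\ge s_i$.

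Thus $s_k\ge1$ and $\tau_k\ge1+\varepsilon$. By (5.2), $C_{0k}\ge\varepsilon/2-\frac32b\varepsilon>0$. □

*Proof of Theorem 5.1.* Let $f$ be the envelope, with $L=1$, of

$$H(s,w)=\max\{\psi(s),\ell_0(s,w),\dots,\ell_N(s,w)\}.$$

Lemma 5.2 and $\phi_k\ge\psi(\tau_k)$ give $H(p_k)=\ell_k(p_k)=\phi_k$, so $g_k\in\partial H(p_k)$. By Lemma 2.2, $f$ produces exactly the prescribed answers.

The iterates do not depend on a choice of multipliers. In the full-memory version this follows from Remark 3.1. In the two-halfspace version $\Lambda_1=1$, and $x_k$ and $g_k$ are linearly independent for $k\ge1$. The run on $f$ is therefore the one analyzed above.

We have $H\ge0$ and $H(3,0)=0$, and every zero of $H$ has $s=3$. Hence $f^*=0$ and $x^*_{\rm mn}=(3,0)$. All the points $x_k$ and $p_k$ have first coordinate at most $2$, and for $s\le2$,

$$f(s,w)\ge\min_\tau\Big\{\psi(\tau)+\frac12(s-\tau)^2\Big\}=\frac{\psi(s)}{1+\varepsilon}\ge\frac\varepsilon4.\qquad\square$$

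The theorem concerns the two extreme choices of $J_k$. For intermediate choices, only the upper bound of Theorem 4.2 is asserted.

### 5.2 The Original Cuts

For comparison, we verify that the estimate in [1] has the correct order for the method studied there.

**Proposition 5.1.** *For every $N\ge1$ there is a convex $f:\mathbb R^2\to\mathbb R$ with a $1$-Lipschitz gradient and $\|x^*_{\rm mn}\|=3$ on which the method (1.1), with $\omega=\frac12\|\cdot\|^2$ and $\beta=L_k=1$, satisfies*

$$\min\{f(x_k),f(p_k)\}-f^*\ge\frac1{40\sqrt N}\qquad(0\le k\le N).$$

*Proof.* Let $\varepsilon=1/(20\sqrt N)$, $s_1=1$, $d_k=8\varepsilon^2/s_k$ and $s_{k+1}=s_k+d_k$. Let $\kappa_k$ be the positive root of $\kappa^2-d_k\kappa=3\varepsilon^2$. This root is an increasing, $1$-Lipschitz function of $d_k$. Hence the $\kappa_k$ decrease and the numbers $\tau_k=s_k+\kappa_k$ increase. For $k\le N$ we have $\varepsilon\le\kappa_k\le2\varepsilon$ and $1+\varepsilon\le\tau_k\le2$. For $k\ge1$, set

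$$x_k=(s_k,\,2(-1)^k\varepsilon),\qquad g_k=(-\kappa_k,\,(-1)^k\varepsilon),\qquad p_k=(\tau_k,\,(-1)^k\varepsilon),$$

and let $x_0=0$, $g_0=-x_1$, $p_0=x_1$. For $k\ge1$,

$$\langle x_k,x_{k+1}-x_k\rangle=0,\qquad \langle g_k,x_k-x_{k+1}\rangle=\|g_k\|^2.$$

A comparison of slopes shows that $x_{k+1}$ is a nonnegative combination of $x_k$ and $-g_k$. Thus $x_{k+1}$ is the point of minimal norm satisfying (1.1), and the same is clear for $k=0$.

Let $\psi$ be the convex piecewise linear function with slopes $-\kappa_1,\dots,-\kappa_N$, breakpoints $\tau_2,\dots,\tau_N$, and $\psi(3)=0$. Define

$$\ell_0(z)=\psi(1)+2\varepsilon^2-\langle x_1,z-x_1\rangle,\qquad H(s,w)=\max\{0,\ \psi(s)+\varepsilon|w|,\ \ell_0(s,w)\}.$$

Then $H(p_0)=\ell_0(p_0)$. For $s\ge1+\varepsilon$ and $|w|\le\varepsilon$,

$$\ell_0(s,w)\le\psi(1)+8\varepsilon^2-(s-1)\le\psi(1)-2\varepsilon(s-1)\le\psi(s).$$

Therefore $g_k\in\partial H(p_k)$ for $0\le k\le N$, and $(3,0)$ is the minimal norm minimizer of $H$, with value $0$. By Lemma 2.2, the envelope $f$ of $H$ generates the displayed sequence. Finally, $H(s,w)\ge\varepsilon(3-s)$ implies $f(s,w)\ge\varepsilon(3-s)-\varepsilon^2/2\ge\varepsilon/2$ for $s\le2$. □

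**Remark 5.1.** In this example the values $\phi_k=H(p_k)$ decrease, so the newest cut is already at the record level. Replacing $\Lambda_k(u_k-u_{k+1})$ by zero in the two-halfspace version would reproduce the same slow run. That one term is therefore responsible for the improvement from $k^{-1/2}$ to $k^{-2/3}$.
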